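# LOCAL SECTIONS, SMOOTH SUPPORT FUNCTIONS AND QUASIANALYTICITY

Claude

*Autonomous unpublished manuscript*

## INTRODUCTION

Let $F_k(x)$ and $F(t,x)$ be set-valued maps with nonempty compact convex values in a finite-dimensional space. We consider the discrete inclusion

$$x_{k+1}\in F_k(x_k),\qquad k=0,1,\dots,N-1, \tag{0.1}$$

and its continuous-time counterpart

$$\dot x\in F(t,x),\qquad 0\le t\le T, \tag{0.2}$$

where $F$ is measurable in $t$ and has linear growth in $x$. Our purpose is to determine when smoothness in $x$ of the support function $H$ of the right-hand side makes such an inclusion behave like a smooth control system.

The Support Principle for (0.1) was obtained under two different hypotheses. Boltianskii [2] required *local sections*, that is, a continuously differentiable selection through each point of the graph. Sach [3] required a *smooth support function*, a kind of hypothesis used for (0.2) by Blagodatskikh [4]. In [1] both discrete results are deduced from one theorem on derivatives of set-valued maps. The first hypothesis supplies smooth families of trajectories, while the second can be checked from the data. We ask whether the second implies the first.

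For discrete systems it always does (Theorem 2.1). In continuous time the corresponding question concerns the map which sends an initial state to the set reachable at time $T$, and the answer is different. Suppose that the $x$-derivatives of $H$ obey the bounds of the Denjoy–Carleman class defined by a logarithmically convex sequence. Our main result, Theorem 3.1, states that *the reachable maps of all such systems have local sections if and only if the class is quasianalytic*. The same condition is necessary and sufficient for the value functions of all such systems to inherit local semiconcavity, with some modulus, from the terminal cost. Thus both properties hold when $H$ is real analytic in $x$, uniformly in time and in unit directions. Both can fail for an autonomous system with $H$ infinitely differentiable in $x$ and a linear cost (Theorem 3.2).

Let us describe the closest earlier work. Lipschitzian convex-valued maps have Lipschitzian parametrizations [5, Ch. 9]. Directionally differentiable selections were built from generalized Steiner points by Dentcheva [6]. Continuously differentiable selections were studied in dimension one by Knuckles and Wolenski [7], and Jiang, Luli and O'Neill [8] gave a general criterion for smooth selection by iterated Glaeser refinement. For Lipschitzian differential inclusions, trajectories can be selected continuously in the initial state [9]. Reachable sets are usually nonconvex, so that the convex selection theorems do not apply to them.

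Cannarsa and Wolenski [10] (see also [11]) proved semiconcavity of the value function when $H(x,p)$ is semiconvex in $x$ and the gradient $H_p$ exists for $p\ne0$ and is locally Lipschitzian in $x$. Their modulus is linear, but their assumption on $H_p$ forces the velocity sets to be strictly convex. Theorem 3.2 shows that this assumption cannot simply be dropped. Theorem 3.1 identifies the Denjoy–Carleman classes in which it can be dropped if a general modulus is accepted.

Section 1 computes the derivative of a map with smooth support function. Section 2 constructs a smoothed projection onto its values and settles the discrete case. The main results are stated in Section 3 and proved in Section 4. Section 5 shows that the smoothness of the sections cannot be improved even for analytic support functions, that such maps need not have a smooth parametrization with bounded derivatives, and that Theorem 2.1 fails in Hilbert space.

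## § 1. DERIVATIVE OF A MAP WITH SMOOTH SUPPORT FUNCTION

In Sections 1–4, $X$ and $Y$ are finite-dimensional Euclidean spaces, and $d(y,Q)$ is the distance from $y$ to $Q$. Let $F:X\to2^Y$ have nonempty compact convex values, and put

$$H(x,p)=\max\{\langle p,y\rangle:y\in F(x)\}.$$

**DEFINITION 1.1.** *The map $F$ has a* smooth support function *if the gradient $H_x(x,p)$ exists and is continuous on $X\times Y$.*

Such a map is locally Lipschitzian for the Hausdorff distance. On a ball, any bound for $|H_x(x,p)|$ with $|p|\le1$ is a Lipschitz constant.

**DEFINITION 1.2.** *A set-valued map $G$ has* local sections *if for every $(x_0,y_0)\in\operatorname{graph}G$ there is a $C^1$ map $\sigma$, defined near $x_0$, with $\sigma(x)\in G(x)$ and $\sigma(x_0)=y_0$.*

For $(x,y)\in\operatorname{graph}F$ we set

$$N(x,y)=\{p:\langle p,y\rangle=H(x,p)\},$$

$$F'(x,y)(v)=\{w:\langle p,w\rangle\le\langle H_x(x,p),v\rangle\ \text{ for all }p\in N(x,y)\}.$$

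The first set is the normal cone to $F(x)$ at $y$. The map $F'(x,y)$, whose graph is a closed convex cone, is the derivative of [1, Corollary 2.1 and Remark 2.1].

**LEMMA 1.1.** *Let $F$ have a smooth support function and let $y\in F(x)$.*

*1. The map $H_x(x,\cdot)$ is additive and positively homogeneous on $N(x,y)$. Hence there is a linear map $A:X\to Y$ with*

$$A^*p=H_x(x,p)\quad\text{for all }p\in N(x,y). \tag{1.1}$$

*2. For all $v$ and $w$,*

$$d(w,F'(x,y)(v))=\max\{\langle p,w\rangle-\langle H_x(x,p),v\rangle:p\in N(x,y),\ |p|\le1\}. \tag{1.2}$$

*3. If $w\in F'(x,y)(v)$, then $d(y+rw,F(x+rv))=o(r)$ as $r\downarrow0$.*

*4. If a selection $\sigma$ of $F$ is differentiable at $x$ and $\sigma(x)=y$, then $A=\sigma'(x)$ satisfies (1.1).*

*Proof.* For $p,q\in N(x,y)$ the nonnegative function $H(\cdot,p)+H(\cdot,q)-H(\cdot,p+q)$ vanishes at $x$, and so does its gradient. Homogeneity is clear. An additive, positively homogeneous map on a convex cone extends linearly to the span of the cone, and then to $Y$. This proves 1.

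By (1.1), $F'(x,y)(v)$ is the polar cone of $N(x,y)$ translated by $Av$. This gives 2.

The distance $d_r$ in 3 is the maximum of $\langle p,y+rw\rangle-H(x+rv,p)$ over $|p|\le1$. Let $p_r$ be a maximizer. Since $d_r\ge0$, every cluster point of $p_r$ belongs to $N(x,y)$. Moreover,

$$d_r/r\le\langle p_r,w\rangle-[H(x+rv,p_r)-H(x,p_r)]/r .$$

Along a sequence with $p_r\to p$, the right-hand side tends to $\langle p,w\rangle-\langle H_x(x,p),v\rangle\le0$. This proves 3.

Finally, for $p\in N(x,y)$ the function $H(\cdot,p)-\langle p,\sigma(\cdot)\rangle$ has a minimum at $x$, which gives 4. Q.E.D.

## § 2. EXISTENCE OF LOCAL SECTIONS FOR DISCRETE SYSTEMS

The metric projection onto $F(x)$ is not differentiable in general. We average it over a ball whose radius is adapted to the distance from $F(x)$. The averaging is in the spirit of generalized Steiner points [6]. What we need from it is the estimate (2.2).

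For $x\in X$, $w\in Y$ and $\varepsilon>0$, put

$$\rho=\big(\varepsilon^2+d(w,F(x))^2\big)^{1/2}.$$

**LEMMA 2.1.** *If $F$ has a smooth support function, there is a $C^1$ map $s:X\times Y\times(0,\infty)\to Y$ such that*

$$s(x,w,\varepsilon)\in F(x),\qquad |s-w|\le2\rho,\qquad |s_\varepsilon|\le\kappa, \tag{2.1}$$

*and, for all $v\in X$, $u\in Y$,*

$$|s_xv+s_wu-u|\le\kappa\max\big\{|\langle p,u\rangle-\langle H_x(x,p),v\rangle|:\ |p|\le1,\ |H(x,p)-\langle p,w\rangle|\le3\rho\big\}. \tag{2.2}$$

*The constant $\kappa$ depends only on $\dim Y$.*

*Proof.* Let $\Pi(x,w)$ be the point of $F(x)$ nearest to $w$, and let $q(x,w)=w-\Pi(x,w)$. We have

$$E(x,w):=\tfrac12d(w,F(x))^2=\max_p\big[\langle p,w\rangle-H(x,p)-\tfrac12|p|^2\big],$$

and $q=q(x,w)$ is the only maximizer. By Danskin's theorem $E$ is of class $C^1$, with

$$DE(x,w)(v,u)=\langle q,u\rangle-\langle H_x(x,q),v\rangle. \tag{2.3}$$

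Fix a smooth even probability density $\theta$ supported in the unit ball of $Y$, and let $\kappa_0=\int|\nabla\theta|$. For $\tau>0$, integration by parts gives

$$S(x,w,\tau):=\int\Pi(x,w+\tau z)\theta(z)\,dz=w+\frac1\tau\int E(x,w+\tau z)\nabla\theta(z)\,dz. \tag{2.4}$$

The first expression belongs to $F(x)$, and the second is of class $C^1$. Define $s(x,w,\varepsilon)=S(x,w,\rho)$. This map is $C^1$ because $\rho^2=\varepsilon^2+2E(x,w)$.

For $|z|\le1$ we have $|q(x,w+\rho z)|\le2\rho$. Hence $|s-w|\le2\rho$, and (2.4) gives $|S_\tau(x,w,\rho)|\le4\kappa_0$. As $|\rho_\varepsilon|\le1$, we obtain $|s_\varepsilon|\le4\kappa_0$.

Denote the maximum in (2.2) by $\Gamma$. The vector $p=q(x,w+\rho z)/(2\rho)$ has norm at most 1 and is normal to $F(x)$ at a point within $3\rho$ of $w$. It is therefore admissible in (2.2), and by (2.3)

$$|DE(x,w+\rho z)(v,u)|\le2\rho\Gamma .$$

In particular, the derivative of $\rho$ in the direction $(v,u)$ is at most $2\Gamma$ in absolute value. The chain rule yields $|s_xv+s_wu-u|\le2\kappa_0\Gamma+8\kappa_0\Gamma$. We take $\kappa=10\kappa_0$. Q.E.D.

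**THEOREM 2.1.** *Let $F:X\to2^Y$ have nonempty compact convex values and a smooth support function. Then $F$ has local sections. More precisely, if $y_0\in F(x_0)$ and $A$ satisfies (1.1) at $(x_0,y_0)$, there is a $C^1$ selection $\sigma$ of $F$ on all of $X$ with $\sigma(x_0)=y_0$ and $\sigma'(x_0)=A$.*

*Proof.* Put $\sigma(x_0)=y_0$ and

$$\sigma(x)=s\big(x,\ y_0+A(x-x_0),\ |x-x_0|^2\big),\qquad x\ne x_0 .$$

As $x\to x_0$ we have $\rho\to0$, so $\sigma(x)\to y_0$. By (2.1) and (2.2),

$$\|\sigma'(x)-A\|\le\kappa\max_p|A^*p-H_x(x,p)|+2\kappa|x-x_0|,$$

where $p$ runs over the vectors admissible in (2.2). All their cluster points belong to $N(x_0,y_0)$. Thus $\sigma'(x)\to A$, and the mean value theorem shows that $\sigma$ is $C^1$ at $x_0$ too. Q.E.D.

Composing sections, we obtain

**COROLLARY 2.1.** *If all the maps $F_k$ satisfy the assumptions of Theorem 2.1, every trajectory of (0.1) belongs to a family of trajectories which is a $C^1$ function of the initial state.*

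## § 3. CONTINUOUS-TIME SYSTEMS

Let $X=\mathbb R^n$ and $I=[0,T]$. By a *system* we mean an inclusion (0.2) in which $F:I\times X\to2^X$ has nonempty compact convex values and the following hold for $F$ and its support function $H(t,x,p)$.

a. $H$ is measurable in $t$, and there is a constant $c$ with $|y|\le c(1+|x|)$ for all $y\in F(t,x)$.

b. Each $F(t,\cdot)$ has a smooth support function, and $H_x$ is bounded on bounded subsets of $I\times X\times X$.

A *trajectory* is an absolutely continuous solution of (0.2) on $I$. Arcs are measured in the supremum norm $\|\cdot\|$. The *reachable map* and the *value function* of a continuous cost $g$ are

$$\mathcal R(\xi)=\{x(T):x\text{ is a trajectory},\ x(0)=\xi\},\qquad V(\xi)=\min\{g(y):y\in\mathcal R(\xi)\}.$$

Fix numbers $1\le\mu_1\le\mu_2\le\cdots$, and put $M_0=1$, $M_k=\mu_1\cdots\mu_k$.

**DEFINITION 3.1.** *A system is* of class $M$ *if $H$ is infinitely differentiable in $x$ and for every ball $B$ there is a constant $C$ such that*

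$$\|D_x^kH(t,x,p)\|\le C^{k+1}M_k|p|\qquad(t\in I,\ x\in B,\ p\in X,\ k\ge0). \tag{3.1}$$

No differentiability in $p$ is required. The sets $F(t,x)$ may have corners, flat faces and varying dimension.

**DEFINITION 3.2.** *A function $g$ is* locally semiconcave *if for every ball $B$ there are a constant $P$ and a nondecreasing function $\omega\ge0$ with $\omega(0+)=0$ having the following property. To each $x\in B$ corresponds a vector $\ell$, $|\ell|\le P$, with*

$$g(y)\le g(x)+\langle\ell,y-x\rangle+|y-x|\,\omega(|y-x|)\qquad(y\in B). \tag{3.2}$$

This is semiconcavity with a general modulus [12]. Every $C^1$ function has this property. We call $\ell$ a *supergradient* of $g$ at $x$ if $g(y)\le g(x)+\langle\ell,y-x\rangle+o(|y-x|)$.

**THEOREM 3.1.** *The following assertions are equivalent.*

*1. The class $M$ is quasianalytic, that is,*

$$\sum_{k=1}^\infty\frac1{\mu_k}=\infty. \tag{3.3}$$

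*2. For every system of class $M$, the reachable map has local sections. Moreover, every trajectory $\bar x$ belongs to a family of trajectories $x_\xi$, defined and continuous in $\xi$ near $\bar x(0)$, such that $x_\xi(0)=\xi$ and $\xi\mapsto x_\xi(T)$ is of class $C^1$.*

*3. For every system of class $M$ and every locally semiconcave $g$, the function $V$ is locally semiconcave.*

*4. For every system of class $M$ in $\mathbb R^2$ and every linear $g$, the function $V$ has a supergradient at each point.*

*Remark 3.1.* Condition (3.3) is the Denjoy–Carleman criterion [13]. It holds for the analytic class, $\mu_k=k$, and for $\mu_k=k\log(k+2)$. It fails for the Gevrey classes $\mu_k=k^a$, $a>1$.

The failure for infinitely differentiable data is not caused by the dependence on time.

**THEOREM 3.2.** *There are an autonomous system in $\mathbb R^3$ and a linear cost such that all the derivatives $D_x^kH$ exist and are continuous in $(x,p)$, while $V$ has no supergradient at the origin. In particular, $V$ is not locally semiconcave and $\mathcal R$ does not have local sections.*

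## § 4. PROOF OF THEOREMS 3.1 AND 3.2

We shall use two standard facts [5, 14].

(I) *Filippov's theorem.* Let $G(t,v)$ have nonempty closed values and be measurable in $t$ and $L$-Lipschitzian in $v$. If $u$ is absolutely continuous and $d(\dot u,G(t,u))$ is integrable, there is a solution of $\dot v\in G(t,v)$ with $v(0)=u(0)$ and $\|v-u\|\le e^{LT}\int_Id(\dot u,G(t,u))\,dt$.

(II) Let $G(t,x)$ have nonempty compact convex values and linear growth, and be measurable in $t$ and upper semicontinuous in $x$. Then the solutions of $\dot x\in G(t,x)$ with a given initial state form a nonempty compact set.

Let $\bar x$ be a trajectory. By a *support arc* of $\bar x$ we mean an absolutely continuous function $p$ which satisfies almost everywhere the relations of the Support Principle:

$$-\dot p=H_x(t,\bar x,p), \tag{4.1}$$

$$\langle p,\dot{\bar x}\rangle=H(t,\bar x,p). \tag{4.2}$$

The first step needs only assumptions a and b.

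**PROPOSITION 4.1.** *Let $A:X\to X$ be a linear map such that $p(0)=A^*p(T)$ for every support arc of $\bar x$. Then $\bar x$ belongs to a family as in assertion 2 of Theorem 3.1, and the derivative of $\xi\mapsto x_\xi(T)$ at $\bar x(0)$ is $A$.*

The proof rests on two lemmas. Denote by $N(t)$ and $F'_t$ the normal cone and the derivative of $F(t,\cdot)$ at $(\bar x(t),\dot{\bar x}(t))$. A *variation* is an absolutely continuous solution of $\dot v\in F'_t(v)$. The variations form a convex cone. The next lemma is an instance of the duality for variational inclusions; compare [15].

**LEMMA 4.1.** *Under the assumptions of Proposition 4.1, for every $\zeta\in X$ and $\varepsilon>0$ there is a variation $v$ with $v(0)=\zeta$ and $|v(T)-A\zeta|\le\varepsilon$.*

*Proof.* By Lemma 1.1, $D(t,v,w)=d(w,F'_t(v))$ is the support function of the compact convex set

$$Q(t)=\{(-H_x(t,\bar x(t),p),\,p):p\in N(t),\ |p|\le1\}.$$

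It is measurable in $t$, and $F'_t$ is Lipschitzian with a constant independent of $t$.

Let $\mathcal G$ be the convex cone of pairs $(v(0),v(T))$, where $v$ is a variation. Let $(-p_0,p_1)$ belong to its polar cone. Applying (I) to $F'_t$, we find a constant $C>0$ such that

$$\langle p_1,u(T)\rangle-\langle p_0,u(0)\rangle\le C\int_ID(t,u,\dot u)\,dt$$

for every absolutely continuous $u$. The right-hand side is a continuous sublinear functional on $L^1\times L^1$, evaluated at $(u,\dot u)$. The Hahn–Banach theorem provides $(\alpha,p)\in L^\infty\times L^\infty$, dominated by this functional, such that

$$\langle p_1,u(T)\rangle-\langle p_0,u(0)\rangle=\int_I(\langle\alpha,u\rangle+\langle p,\dot u\rangle)\,dt .$$

The domination gives $(\alpha(t),p(t))\in CQ(t)$ almost everywhere. The identity shows that $p$ has an absolutely continuous representative with $\dot p=\alpha$, $p(0)=p_0$, $p(T)=p_1$. Thus $p$ is a support arc, and $p_0=A^*p_1$.

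By the bipolar theorem, $(\zeta,A\zeta)$ lies in the closure of $\mathcal G$. It remains to make the initial value exact. Applied to a constant function $u$, (I) gives a variation starting at $u$ and of norm $O(|u|)$. We add such a variation. Q.E.D.

Let $s(t,x,w,\varepsilon)$ be the map of Lemma 2.1 for $F(t,\cdot)$. By (2.4) it is measurable in $t$. Given variations $v_1,\dots,v_k$ and $a\in\mathbb R^k$, put $v_a=\sum a_i^2v_i$. For $r>0$ let $x_{r,a}$ solve

$$\dot x=s(t,x,\dot{\bar x}+r\dot v_a,r^2),\qquad x(0)=\bar x(0)+rv_a(0). \tag{4.3}$$

**LEMMA 4.2.** *The arc $x_{r,a}$ is a trajectory. The remainder $z=x_{r,a}-\bar x-rv_a$ is a $C^1$ map of $(r,a)\in(0,\infty)\times\mathbb R^k$ into $C(I,X)$, and*

$$r^{-1}\|z\|+\|\partial_rz\|+r^{-1}\|\partial_az\|\to0\quad\text{as }r\downarrow0, \tag{4.4}$$

*uniformly for $a$ in bounded sets.*

*Proof.* The right-hand side of (4.3) belongs to $F(t,x)$ and is $C^1$ in $(x,r,a)$. By Lemma 2.1, $s_w$ and $s_\varepsilon$ are bounded, and $s_x$ is bounded when $x$ is bounded. The derivatives of the right-hand side are therefore integrably bounded on bounded sets. Existence on $I$, uniqueness and $C^1$ dependence follow from the theory of Carathéodory equations.

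It suffices to prove (4.4) along sequences $r\to0$, $a\to a^0$. All the arcs involved stay in one ball. Let $L$ bound $|H_x|$ there for $|p|\le1$. Put

$$w=\dot{\bar x}+r\dot v_a,\qquad d_r(t)=d(w,F(t,\bar x+rv_a)).$$

We have $d_r/r\le|\dot v_a|+L|v_a|$. Also $d_r/r\to0$ almost everywhere, by Lemma 1.1 applied to $v_{a^0}$ and the Lipschitz property of $F$. By (2.1),

$$|\dot z|\le2\rho,\qquad \rho\le r^2+d_r+L|z|,\qquad z(0)=0.$$

Dominated convergence and Gronwall's inequality give $\|z\|=o(r)$. Consequently $\rho=o(r)$ for almost every $t$.

Set $\gamma_i=s_xv_i+s_w\dot v_i-\dot v_i$, the derivatives being taken along (4.3). We claim that

$$a_i\gamma_i(t)\to0\quad\text{for almost every }t. \tag{4.5}$$

Fix $t$, and write

$$\lambda_j(p)=\langle H_x(t,\bar x,p),v_j\rangle-\langle p,\dot v_j\rangle .$$

These functions are nonnegative on $N(t)$. Let $p$ attain the maximum in (2.2) for $(v,u)=(v_i(t),\dot v_i(t))$. Then $|\gamma_i|\le\kappa|\lambda_i(p)|+o(1)$, and

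$$3\rho\ge H(t,x_{r,a},p)-\langle p,w\rangle=\big[H(t,\bar x,p)-\langle p,\dot{\bar x}\rangle\big]+r\sum_ja_j^2\lambda_j(p)+o(r).$$

The bracket is nonnegative and $\rho=o(r)$. Hence every cluster point $p^0$ of the vectors $p$ lies in $N(t)$ and satisfies $\sum_j(a_j^0)^2\lambda_j(p^0)\le0$. Each term of this sum must vanish. In particular $a_i^0\lambda_i(p^0)=0$, which proves (4.5).

Since $|\gamma_i|\le\kappa(|\dot v_i|+L|v_i|)$, the convergence (4.5) also holds in $L^1$. The arcs $h_i=r^{-1}\partial_{a_i}z$ and $h_0=\partial_rz$ vanish at $t=0$ and satisfy

$$\dot h_i=s_xh_i+2a_i\gamma_i,\qquad \dot h_0=s_xh_0+\sum_ia_i^2\gamma_i+2rs_\varepsilon .$$

As $\|s_x\|\le\kappa L$, Gronwall's inequality completes the proof. Q.E.D.

*Proof of Proposition 4.1.* Let $e_1,\dots,e_n$ be the standard basis. By Lemma 4.1, for every $j\ge1$ there are variations $v^j_{i,\pm}$ with

$$v^j_{i,\pm}(0)=\pm e_i,\qquad |v^j_{i,\pm}(T)\mp Ae_i|\le1/j .$$

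Apply Lemma 4.2 to the $4n$ variations with upper indices $j$ and $j+1$. Choose $r_j>0$ so that $\|x_{r,a}-\bar x\|$ and the left-hand side of (4.4) are at most $1/j$ whenever $r\le r_j$ and $|a|^2\le2n$. We may also require $r_{j+1}\le r_j/2$.

Fix a smooth function $\varphi$ on $[0,1]$, equal to $\pi/2$ on $[0,2/3]$ and to $0$ near $1$. On $[r_{j+1},r_j]$ put

$$\chi_j(r)=\cos\varphi(r/r_j),\qquad\chi_{j+1}(r)=\sin\varphi(r/r_j),$$

and let all the other $\chi_l$ vanish there. These functions are smooth on $(0,r_1)$, their squares add up to 1, and $|r\chi_l'(r)|\le\max|\varphi'|$.

For $0<|\zeta|<r_1$ define

$$a^l_{i,\pm}(\zeta)=\chi_l(|\zeta|)\Big(1\pm\frac{\zeta_i}{2|\zeta|}\Big)^{1/2}.$$

Then $|a|^2=2n$ and $|\zeta|\,\|Da(\zeta)\|\le C$. Here and below $C$ depends only on $n$ and $\varphi$. The arc

$$u_\zeta=|\zeta|\,v_{a(\zeta)}=\sum_l\chi_l(|\zeta|)^2\sum_{i,\pm}\big(|\zeta|\pm\tfrac12\zeta_i\big)v^l_{i,\pm}$$

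starts at $\zeta$. Replacing $v^l_{i,\pm}$ by $\pm Ae_i$ in this sum gives $A\zeta$. Therefore

$$\|D_\zeta u_\zeta(T)-A\|\le C/j\qquad(r_{j+1}\le|\zeta|\le r_j).$$

For $\xi=\bar x(0)+\zeta$, put $x_\xi=x_{|\zeta|,a(\zeta)}$ if $\zeta\ne0$, and $x_\xi=\bar x$ if $\zeta=0$. Near the sphere $|\zeta|=r_j$ only $\chi_j$ is nonzero, so the definitions on adjacent shells agree. Thus $x_\xi$ is $C^1$ in $\zeta\ne0$, and $x_\xi(0)=\xi$. On the $j$-th shell, the choice of $r_j$ and the chain rule give

$$\|x_\xi-\bar x\|\le1/j,\qquad\|D_\xi x_\xi(T)-A\|\le C/j .$$

Hence the family is continuous at $\bar x(0)$, and its endpoint is $C^1$ there with derivative $A$. Q.E.D.

Quasianalyticity enters through the next lemma, which converts smoothness in $x$ into an Osgood condition in $p$. Its proof uses an interpolation argument of Cartan–Gorny type [13].

**LEMMA 4.3.** *Assume (3.3), and let the system be of class $M$. For every ball $B$ and every $P>0$ there is a positive, continuous, nonincreasing function $\beta$ on $(0,\infty)$ such that $\Omega(\eta)=\eta\beta(\eta)$ satisfies*

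$$\Omega(0+)=0,\qquad\int_0^1\frac{d\eta}{\Omega(\eta)}=\infty, \tag{4.6}$$

*and*

$$|H_x(t,x,p)-H_x(t,x',q)|\le\Omega(\eta) \tag{4.7}$$

*whenever $x,x'\in B$, $|p|\le P$, $|x-x'|\le\eta$ and $|p-q|\le\eta$.*

*Proof.* In this proof $C$ denotes constants independent of $\eta$ and $k$. By (3.1), the left-hand side of (4.7) is at most $C\eta$ if $p=q$, and also if $\eta\ge1/e$. It remains to consider $x=x'$ and $e^{-k}\le\eta<e^{1-k}$ with $k\ge2$.

For a unit vector $u$ put

$$f(\tau)=H(t,x+\tau u,p)-H(t,x+\tau u,q),\qquad|\tau|\le1 .$$

Let $C_1\ge1$ be the constant in (3.1) for the ball $B$ enlarged by 1. Then

$$|f|\le C_1\eta,\qquad|f^{(k)}|\le(2P+1)C_1^{k+1}M_k .$$

Set $m_k=\max\{k,M_k^{1/k}\}$ and $h=k/(e^2C_1m_k)\le1$. On $[-h,h]$, $f$ differs from its Taylor polynomial of degree $k-1$ at $0$ by at most

$$(2P+1)C_1\frac{(k/e^2)^k}{k!}\le(2P+1)C_1e^{-k}\le C\eta .$$

This polynomial is therefore bounded by $C\eta$ on $[-h,h]$. By Bernstein's inequality, its derivative at $0$ is at most $(k-1)/h$ times that bound. Hence $|f'(0)|\le Cm_k\eta$. Taylor's formula of order two, with step $\sqrt\eta$, also gives $|f'(0)|\le C\sqrt\eta\le C2^k\eta$.

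The sequence $m_k$ is nondecreasing. Define $\beta(e^{1-k})=C\min\{m_k,2^k\}$ for $k\ge1$, with $C$ large. Let $\beta$ be affine between these points and constant on $[1,\infty)$. Then (4.7) holds, $\Omega(0+)=0$, and

$$\int_0^1\frac{d\eta}{\Omega(\eta)}\ge\frac1C\sum_{k\ge2}\frac1{m_k}.$$

The numbers $c_k=M_k^{-1/k}$ are nonincreasing and satisfy $c_k\ge1/\mu_k$. By (3.3) and Cauchy's condensation test, $\sum_j2^jc_{2^j}=\infty$. Consequently

$$\sum_j2^j/m_{2^j}=\sum_j\min\{1,2^jc_{2^j}\}=\infty,$$

and the same test gives $\sum1/m_k=\infty$. Q.E.D.

**PROPOSITION 4.2.** *Assume (3.3). If the system is of class $M$ and $g$ is locally semiconcave, then $V$ is locally semiconcave.*

*Proof.* Fix a ball $B_0$, and a ball $B$ containing all the trajectories which start in $B_0$. Let $\omega$ be as in (3.2) for $B$. Passing to a majorant, we may assume that $\omega$ is continuous and concave, with $\omega(0)=0$.

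Let $\xi,\xi'\in B_0$. Take an optimal trajectory $\bar x$ from $\xi$, a vector $\ell$ as in (3.2) at $\bar x(T)$, and a solution $p$ of (4.1) with $p(T)=-\ell$. By Gronwall's inequality, $\|p\|$ is bounded by a constant independent of $\xi$. Take $\Omega$ from Lemma 4.3 for $B$ and this constant.

For $\tau>0$ define $\eta(t,\tau)$ by

$$\partial_t\eta=-2\Omega(\eta),\qquad\eta(T,\tau)=\tau+2\omega(\tau).$$

Separation of variables shows that $\eta$ is defined for all $t\in I$, increases with $\tau$, and satisfies $\eta\ge\tau$. By (4.6), it tends to $0$ with $\tau$, uniformly in $t$. We put $\eta(t,0)=0$ and $\Omega(0)=0$.

Let $0<\tau<r$. Since $\beta$ is nonincreasing, the ratio $\eta(t,\tau)/\eta(t,r)$ is nonincreasing in $t$. At $t=T$ it is at least $\tau/r$, by concavity of $\omega$. Hence

$$\Omega(\eta(t,\tau))\ge\frac\tau r\,\Omega(\eta(t,r)).$$

It follows that the $C^1$ function $\Lambda(t,z)=\int_0^{|z|}\eta(t,\tau)\,d\tau$ satisfies

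$$\Lambda_t\le-|z|\,\Omega(\eta(t,|z|)),\qquad|\Lambda_z|=\eta(t,|z|),\qquad\Lambda(T,z)\ge|z|\,\omega(|z|). \tag{4.8}$$

Put $q(t,y)=p(t)-\Lambda_z(t,y-\bar x(t))$. Apply (II) to the set of points of $F(t,y)$ at which $\langle q(t,y),\cdot\rangle$ is maximal. We obtain a trajectory $y$ with $y(0)=\xi'$ and $\langle q,\dot y\rangle=H(t,y,q)$. Let $z=y-\bar x$ and $W=\Lambda(t,z)-\langle p,z\rangle$. Almost everywhere,

$$\begin{aligned}\dot W&=\Lambda_t+\langle H_x(t,\bar x,p),z\rangle-\langle q,\dot y-\dot{\bar x}\rangle\\&\le\Lambda_t+\langle H_x(t,\bar x,p),z\rangle-H(t,y,q)+H(t,\bar x,q)\\&\le\Lambda_t+|z|\,\Omega(\eta(t,|z|))\le0 .\end{aligned}$$

The last line uses the mean value theorem, (4.7) and (4.8). Therefore

$$V(\xi')-V(\xi)\le g(y(T))-g(\bar x(T))\le W(T)\le W(0),$$

and

$$W(0)\le-\langle p(0),\xi'-\xi\rangle+|\xi'-\xi|\,\eta(0,|\xi'-\xi|).$$

This is (3.2) for $V$ on $B_0$, with modulus $\eta(0,\cdot)$. Q.E.D.

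*Remark 4.1.* In the analytic class $m_k=k$, so that $\beta(\eta)\le C(2+\log(1/\eta))$ for $\eta\le1$. If $g$ has a locally Lipschitzian gradient, the proof gives the modulus $O(\tau^\alpha)$ with $\alpha=e^{-2CT}$.

We pass to the counterexamples. For $0\le\delta\le1$ and $|\gamma|\le1$ consider the polygon

$$\Delta(\delta,\gamma)=\{(u,w)\in\mathbb R^2:|u|\le1,\ \delta|u-\gamma|\le w\le2\}.$$

With $p_2^\pm=\max\{\pm p_2,0\}$, its support function is

$$|p_1|+2p_2^+-(1-\gamma\operatorname{sgn}p_1)\min\{|p_1|,\delta p_2^-\}. \tag{4.9}$$

This expression is affine in $\gamma$, with slope at most $\delta|p|$. Thus, for small $\delta$, the vertex $(\gamma,0)$ can move rapidly while the support function hardly changes.

**LEMMA 4.4.** *Let $b>0$ and $0<\delta\le1$ be locally Lipschitzian functions on $[0,T)$ such that*

$$\dot\delta=-b\delta\ \text{ and }\ 0\le\dot b\le b^2\ \text{ almost everywhere},\qquad\delta(t)\to0\ \text{ as }t\to T. \tag{4.10}$$

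*Put*

$$F(t,x)=\Delta(\delta,\sin bx_1)+\big(0,\ 5\delta(1-\cos bx_1)\big). \tag{4.11}$$

*Then every solution of $\dot x\in F(t,x)$ with $b(0)|x_1(0)|\le\pi$ satisfies*

$$x_2(T)\ge x_2(0)+\frac{\delta(0)}{b(0)}\,\big|\sin\big(b(0)x_1(0)\big)\big|. \tag{4.12}$$

*Proof.* Put $y=bx_1$. Let $W=(\delta/b)|\sin y|$ when $|y|\le\pi$, and $W=0$ otherwise. The function $W(t)$ is locally absolutely continuous on $[0,T)$ and tends to $0$ as $t\to T$. It suffices to show that $\dot W+\dot x_2\ge0$ almost everywhere.

Almost everywhere on the set $\{W=0\}$ we have $\dot W=0$ and $\dot x_2\ge0$. Where $0<y<\pi$,

$$\dot W=\delta\Big[-\sin y-\frac{\dot b}{b^2}(\sin y-y\cos y)+\dot x_1\cos y\Big],$$

$$\dot x_2\ge\delta\big[\,|\dot x_1-\sin y|+5(1-\cos y)\big].$$

Also $0\le\sin y-y\cos y=\int_0^y\tau\sin\tau\,d\tau\le\pi(1-\cos y)$. Adding, we obtain

$$\dot W+\dot x_2\ge\delta(1-\cos y)(5-\sin y-\pi)\ge0 .$$

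The case $-\pi<y<0$ is symmetric. Q.E.D.

**PROOF OF THEOREM 3.1.** Assume 1, and let $\bar x$ be a trajectory of a system of class $M$. By Lemma 4.3 and Osgood's uniqueness criterion, a solution of (4.1) is determined by its value at $T$. By Lemma 1.1, the support arcs form a convex cone. Hence $p(T)\mapsto p(0)$ is a well-defined, additive, positively homogeneous map on the cone of their terminal values. It extends to a linear map $A^*$, and Proposition 4.1 gives 2. Proposition 4.2 gives 3.

Clearly 3 implies 4. So does 2: a local section $\sigma$ of $\mathcal R$ through an optimal pair $(\xi,y)$ satisfies $V\le g\circ\sigma$, with equality at $\xi$.

Suppose finally that $T=\sum1/\mu_k$ is finite. We show that 4 fails. Let $\nu(\tau)$ be the number of indices $k$ with $\mu_k\le\tau$. Since $\int_{\mu_1}^\infty\nu(\tau)\tau^{-2}d\tau=T$, the formulas

$$t=\int_{\mu_1}^{b(t)}\frac{\nu(\tau)}{\tau^2}\,d\tau,\qquad\delta(t)=\min_{k\ge0}\frac{M_k}{b(t)^k}=\prod_{\mu_k\le b(t)}\frac{\mu_k}{b(t)}$$

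define locally Lipschitzian functions on $[0,T)$. Here $1/\delta$ is the classical associated function of $M$, evaluated at $b$. We have $b(0)=\mu_1$ and $\delta(0)=1$, while $b\to\infty$ and $\delta\to0$ as $t\to T$. Almost everywhere,

$$\dot b=b^2/\nu(b)\le b^2,\qquad\dot\delta/\delta=-\nu(b)\dot b/b=-b .$$

Thus (4.10) holds.

Define $F$ by (4.11) for $t<T$, and put $F(T,x)=[-1,1]\times[0,2]$. This map is bounded and continuous. By (4.9), $H_x$ is continuous in $(x,p)$ and

$$\|D_x^kH\|\le6\,\delta b^k|p|\le6M_k|p|\qquad(k\ge1).$$

So the system is of class $M$. Take $g(x)=x_2$. The zero arc is a trajectory, and (4.12) gives

$$V(0,0)=0,\qquad V(\xi_1,0)\ge\mu_1^{-1}|\sin\mu_1\xi_1|\quad(|\xi_1|\le\pi/\mu_1).$$

Hence $V$ has no supergradient at the origin. Q.E.D.

*Remark 4.2.* In this example the support arcs $(\lambda\delta(t),-1)$, $|\lambda|\le1$, of the zero trajectory all have the same terminal value. A linear change of time gives an example on any prescribed interval.

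**PROOF OF THEOREM 3.2.** Take $T=1/2$ and, for all real $t<T$,

$$b=(T-t)^{-2},\qquad\delta=\tfrac12e^{-1/(T-t)}.$$

Condition (4.10) holds on $[0,T)$. Let $\chi$ be a smooth probability density supported in $[1,2]$. In (4.11) replace the polygon by its Minkowski average $\int\Delta(\lambda\delta,\sin bx_1)\chi(\lambda)\,d\lambda$. The resulting set $\tilde F(t,x)$ is contained in $F(t,x)$, and it contains $0$ when $x_1=0$. For $t\ge T$ put $\tilde F=[-1,1]\times[0,2]$.

In the support function $\tilde H$, the minimum in (4.9) is replaced by

$$J=\int\min\{|p_1|,\tau p_2^-\}\,\chi(\tau/\delta)\,\frac{d\tau}\delta .$$

This function is smooth in $\delta>0$. Its derivatives are continuous in $(\delta,p)$, and $|(\delta\,\partial_\delta)^kJ|\le C_k\delta|p|$. Consequently, for $t<T$, each derivative in $(t,x)$ of $\tilde H-|p_1|-2p_2^+$ is bounded by $\delta|p|$ times a polynomial in $(T-t)^{-1}$ and $|x_1|$. It tends to $0$ locally uniformly as $t\to T$. So all the derivatives of $\tilde H$ in $(t,x)$ exist everywhere and are continuous in $(t,x,p)$.

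Consider the autonomous system

$$(\dot x_1,\dot x_2)\in\tilde F(x_3,(x_1,x_2)),\qquad\dot x_3=1,$$

with $g(x)=x_2$. Estimate (4.12) applies when $x_3(0)=0$. It gives $V(0)=0$ and $V(\xi_1,0,0)\ge\frac14\delta(0)|\sin4\xi_1|$ for small $\xi_1$. Q.E.D.

## § 5. HIGHER SMOOTHNESS. CASE WHERE Y IS A HILBERT SPACE

One might expect an analytic support function to produce analytic sections, or at least a smooth parametrization which would explain the positive part of Theorem 3.1. Neither is true.

**THEOREM 5.1.** *Let $\omega$ be a positive nondecreasing function on $(0,\infty)$ with $\omega(0+)=0$. There is a map $F:\mathbb R\to2^{\mathbb R^2}$ with compact convex values and $0\in F(0)$ such that*

*1. $F$ has a smooth support function, and $H(\cdot,p)$ is entire and bounded by a constant times $|p|$ on each horizontal strip.*

*2. No local section through $(0,0)$ satisfies $|\sigma'(x)-\sigma'(0)|=O(\omega(|x|))$.*

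*3. There is no representation $F(x)=\{f(x,u):u\in U\}$ near $0$ in which the derivatives $f_x(0,u)$ exist and are bounded on $U$.*

*Proof.* Put $\varepsilon_1=1$. Given $\varepsilon_j$, set $\delta_j=\exp(-\varepsilon_j^{-2})$ and choose $\varepsilon_{j+1}>0$ with $2\varepsilon_{j+1}\le\varepsilon_j$ and $\omega(2\varepsilon_{j+1})\le\delta_j$. Define

$$F(x)=\sum_{i=1}^\infty\varepsilon_i\,\Delta\big(\delta_i,\sin(x/\varepsilon_i)\big),\qquad G_j(x)=\sum_{i\le j}\varepsilon_i\sin(x/\varepsilon_i).$$

By (4.9), the part of $H$ which depends on $x$ is $\sum\varepsilon_ic_i(p)\sin(x/\varepsilon_i)$, where the $c_i$ are continuous and $|c_i(p)|\le\delta_i|p|$. This proves 1.

Suppose that $\sigma$ is a section of the kind excluded in 2. Since $\sigma_2\ge0=\sigma_2(0)$, we have $\sigma_2'(0)=0$ and $\sigma_2(x)\le C|x|\,\omega(|x|)$. The inequality $\langle p,\sigma(x)\rangle\le H(x,p)$ for $p=(-\delta_j,-1)$ gives

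$$\sigma_1(x)\ge G_j(x)-\sum_{i>j}\varepsilon_i-\sigma_2(x)/\delta_j .$$

At $x=2\varepsilon_{j+1}$ we have $G_j(x)\ge jx/2$ and $\sum_{i>j}\varepsilon_i\le x$. Hence $\sigma_1(x)/x\ge j/2-1-C$ at these points, which contradicts differentiability at $0$.

For $p=(p_1,-1)$ with $\delta_{j+1}<p_1<\delta_j$,

$$H(x,p)=p_1G_j(x)+\sum_{i>j}\varepsilon_i\big[p_1-\delta_i(1-\sin(x/\varepsilon_i))\big].$$

Thus $H(0,\cdot)$ is linear on the open cone generated by these vectors, and they are all normal to $F(0)$ at one point $y_j$. By Lemma 1.1, every selection through $(0,y_j)$ which is differentiable at $0$ has $\sigma_1'(0)=G_j'(0)=j$. This proves 3. Q.E.D.

*Remark 5.1.* The system $\dot x_0=0$, $(\dot x_1,\dot x_2)\in F(x_0)$ is of the analytic class, and its reachable map is $\xi+\{0\}\times TF(\xi_0)$. Hence no modulus of continuity can be prescribed for the derivative in assertion 2 of Theorem 3.1 either.

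*Example 5.1.* Let $Y$ be the Hilbert sum of countably many planes. With the same $\varepsilon_i$ and $\delta_i$, put

$$F(x)=\prod_{i=1}^\infty\varepsilon_i\,\Delta\big(\delta_i,\sin(x/\varepsilon_i)\big)\subset Y,\qquad x\in\mathbb R.$$

The values are compact and convex, and $H_x$ is continuous on $\mathbb R\times Y$ because $\sum\delta_i<\infty$. Suppose that a selection through $(0,0)$ is differentiable at $0$. The normal cone to the $i$-th factor at the origin has interior points, and on that cone the support function of the factor is $\varepsilon_ip_1\sin(x/\varepsilon_i)$. By Lemma 1.1, every component of the derivative equals $(1,0)$. No element of $Y$ has this property. Thus the assumption $\dim Y<\infty$ cannot be removed from Theorem 2.1.
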